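# Calibration Costs No Revenue in Two-Bidder Click-Through Auctions with I.I.D. Click-Through Rates and I.I.D. MHR Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the revenue cost of calibration in Bayesian click-through auctions. The seller ranks bidders by bid times a signal of the click-through rate (CTR), and each signal must equal the expected CTR of the bidder who receives it. For two symmetric bidders, Chen, Li, Xu and Zuo identified the *optimal signal ratio* that an unconstrained seller would use, and built a calibrated scheme that sends it part of the time. We ask when it can be sent all of the time.

Our main result concerns two bidders whose values are i.i.d. with a monotone hazard rate (MHR). If the CTRs are i.i.d., or have a symmetric affiliated distribution with finite support, then a calibrated scheme sends the optimal signal ratio with probability one. This solves the seller's problem exactly, and shows that she would gain nothing from uncalibrated signals. Our second result keeps two bidders and i.i.d. MHR values but allows any symmetric CTR distribution. There the scheme of Chen et al., run with the optimal signal ratio, is a $0.9$-approximation without their convexity assumption. Finally, the exact result can fail with negatively correlated CTRs, with regular values, and with four bidders.

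## 1 Introduction

An advertising platform that sells clicks weights each bid by a prediction of the ad's click-through rate. These weights determine both the winner and the price, so the platform has a reason to distort them. For example, moving the weights closer together can strengthen competition and raise revenue [LP07]. A natural restraint is *calibration*: among the auctions in which an advertiser is given the prediction $s$, her average CTR must be $s$.

Bergemann, Dütting, Paes Leme and Zuo [BDPZ22] introduced this design problem for bidders with known values. Chen, Li, Xu and Zuo [CLXZ24] extended it to private values. With two symmetric bidders, revenue depends on the signals only through their ratio. When the CTRs are in ratio $l$, an unconstrained seller would use the optimal signal ratio $x(l)$.

To approximate that seller, Chen et al. split the CTR distribution into mirror pairs $\{(r_1,r_2),(r_2,r_1)\}$. They calibrate each pair separately, using a geometric ladder of signals with step $x(l)$. The ladder usually does not fit exactly between the two CTRs, and repairing its end loses revenue.

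Within a mirror pair, however, the CTRs are perfectly negatively correlated, even if they were independent to begin with. This leads to our question:

> When the CTRs are independent, does calibration cost the seller anything, or does the loss come only from splitting into mirror pairs?

There is reason to expect a real cost. Calibration imposes one equation for each signal, different CTR vectors call for unrelated ladder steps, and every vector must receive its own ratio exactly. Nevertheless, for two symmetric bidders with MHR values, the cost is zero.

### 1.1 Results

Our first result, Theorem 3.1, is for two bidders with i.i.d. MHR values. Suppose the CTRs are i.i.d., possibly only conditional on a common shock, or have a symmetric affiliated distribution with finite support. Then a calibrated scheme attains the unconstrained optimum at almost every CTR vector. To our knowledge, the exact optimum in this model was previously known only in special cases, such as exponential values or $l$ being an integer power of $x(l)$ [CLXZ24]. The proof has three parts.

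1. Every MHR distribution has an optimal signal ratio with $x(l)\ge\sqrt{2+2l}-1$. The previous bound was $x(l)>l$ for $l<1$.
2. Any ratios in this range can be calibrated exactly on a *wedge*. In a wedge, one bidder has a fixed CTR, and the other has a lower CTR with probability $3/5$ and a higher one with probability $2/5$.
3. The CTR distributions above are mixtures of wedges.

Our second result, Theorem 4.1, allows any symmetric CTR distribution, still with two bidders and i.i.d. MHR values. Chen et al. bounded the loss of their ladder when $x(\cdot)$ is convex, and left the nonconvex case open. Their guarantee depends on the value distribution: it is $0.995$ for uniform values and about $0.75$ in their Weibull example. We prove a guarantee of $0.9$ for every MHR distribution. Both of our theorems use $x(\cdot)$, so they are not prior-free.

Proposition 4.2 shows that the exact result can fail under negative correlation, under regular values, and with four bidders. The case of three bidders remains open.

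### 1.2 Additional Related Works

The closest works are [CLXZ24] and [BDPZ22], and the ladders we use come from them. For known values in symmetric environments, [BDPZ22] extract the full surplus in the limit, using ratios that tend to one. With private values the target ratio varies with the CTR vector, and we must meet it exactly. Their "flipping the square" example uses ties in the CTRs to restore calibration. Our Example 3.2 does the same, but our general construction needs no ties. Du, Tang, Wang and Zhang [DTWZ25] find optimal calibrated signals in a different model, in which bidders bid their signals and pay per impression.

It is a familiar theme in procurement that an auction should adjust bids by only part of a cost or quality difference [MM89, SS10]. Proposition 3.4 is a bound of this kind. Affiliation is the positive dependence condition of Milgrom and Weber [MW82]. In Lemma 3.6 we maximize a quadratic form over a simplex, a device going back to Motzkin and Straus [MS65].

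## 2 Preliminaries

There are two bidders, except in Proposition 4.2(c). Their values per click are drawn independently from $F$, and independently of the CTRs and signals. We call $F$ *MHR* if it has a density $f$ supported on an interval of $[0,\infty)$ on which $f/(1-F)$ is nondecreasing.

The CTR vector $r\in(0,1]^2$ has a distribution $\lambda$ that is *symmetric*, meaning invariant under swapping the bidders. A finitely supported $\lambda$ is *affiliated* if
$$\lambda(m,\rho)\,\lambda(m',\rho')\ \ge\ \lambda(m,\rho')\,\lambda(m',\rho)\qquad\text{for all } m<m',\ \rho<\rho'.$$

**Calibrated Click-Through Auction.** The seller observes $r$ and draws a vector $s$ of positive signals from a scheme $\pi(s\mid r)$. Bidding one's value is a dominant strategy, and we assume bidders do so. The bidder $i$ with the largest $s_iv_i$ wins, is clicked with probability $r_i$, and pays $\max_{j\ne i}s_jv_j/s_i$ per click. Let $R(r,s)$ be the expected revenue over values. The scheme is *calibrated* if $\mathbb E[r_i\mid s_i]=s_i$ for every $i$. We compare
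$$\mathrm{OPT}=\sup_{\pi\text{ calibrated}}\mathbb E[R(r,s)]\qquad\text{with}\qquad \mathrm{UB}=\mathbb E\Big[\sup_s R(r,s)\Big].$$
The second quantity is the revenue of a seller who may send any signals, so $\mathrm{OPT}\le\mathrm{UB}$.

**Signal Ratio.** The *signal ratio* $x$ is the signal of the lower-CTR bidder divided by that of the higher-CTR bidder. If the CTRs are $h$ and $hl$ with $l\in(0,1]$, the revenue is $hR_l(x)$, where
$$R_l(x)=A(x)+l\,A(1/x),\qquad A(x)=\mathbb E\big[xv_2\,\mathbf 1\{v_1>xv_2\}\big].\tag{1}$$
For MHR values the mean is finite and ties have probability zero, so $A$ is continuous. Proposition 3.4 shows that $R_l$ has a global maximizer in $[\sqrt2-1,1]$. We let the *optimal signal ratio* $x(l)$ be the largest such maximizer. It is upper semicontinuous in $l$, and hence Borel.

## 3 Click-Through Auctions in Independent and Affiliated Environments

In this section we solve the seller's problem exactly.

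**Theorem 3.1.** *Consider two bidders with i.i.d. MHR values. Suppose that either*

1. *$r_1,r_2$ are i.i.d. on $(0,1]$, possibly only conditional on a common random variable, or*
2. *$\lambda$ is symmetric, finitely supported and affiliated.*

*Then some calibrated scheme sends the optimal signal ratio with probability one. Consequently,*
$$\mathrm{OPT}=\mathrm{UB}=\mathbb E\big[h\,R_l(x(l))\big],\qquad\text{where } h=\max(r_1,r_2),\quad l=\min(r_1,r_2)/h.$$
*If $\lambda$ has finite support, the scheme uses finitely many signals.*

**Example 3.2.** Let values be uniform on $[0,1]$, so that $x(l)=(3+l)/4$. Let the CTRs be i.i.d. uniform on $\{0.6,1\}$. The target ratio is $0.9$ when the CTRs differ and $1$ when they agree. The following scheme always meets it.

| CTR vector | Signals |
|---|---|
| $(1,\,0.6)$ | $(0.8,\,0.72)$ |
| $(0.6,\,1)$ | $(0.72,\,0.8)$ |
| $(0.6,\,0.6)$ | $(0.8,\,0.8)$ |
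| $(1,\,1)$ | $(0.72,\,0.72)$ with probability $3/7$, otherwise $(1,1)$ |

The scheme is calibrated because $(1-0.8)+(0.6-0.8)=0$ and $(0.6-0.72)+\tfrac37(1-0.72)=0$.

Here the tied vectors make the repairs, since a tied vector can correct one signal without disturbing another. With many CTR values, ties are rare or absent. A correction at one signal then generally creates an error at a second one, and the difficulty is to make this process end.

### 3.1 Key Ingredient: Mild Signal Ratios

The construction uses only one property of the optimal signal ratio.

**Definition 3.3.** A ratio $x\in(0,1]$ is *mild* for $l\in(0,1]$ if $x-l\ge(1-x^2)/2$. Equivalently, $x\ge\sqrt{2+2l}-1$.

**Proposition 3.4.** *For two bidders with i.i.d. MHR values and every $l\in(0,1]$, the maximum of $R_l$ over $(0,\infty)$ is attained at a ratio that is mild for $l$. In particular, $x(l)$ is mild for $l$.*

We prove this in Section 3.4. If $x<1$ is mild for $l$, then
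$$l<x^2\qquad\text{and}\qquad \frac{x-l}{1-x}\ge\frac23.\tag{2}$$
Indeed, mildness gives $l\le x^2-(1-x)^2/2$ and $(x-l)/(1-x)\ge(1+x)/2\ge1/\sqrt2$.

### 3.2 Construction of the Signaling Scheme on a Wedge

For CTR values $b\le m\le a$, the *wedge* $W(b,m,a)$ is the following symmetric distribution. A uniformly chosen bidder has CTR $m$. The other has CTR $b$ with probability $3/5$ and CTR $a$ with probability $2/5$.

**Lemma 3.5.** *Let $z$ be mild for $b/m$, and let $1/y$ be mild for $m/a$. Then $W(b,m,a)$ has a calibrated scheme, with finitely many signals in $[b,a]$, that always uses ratio $z$ at CTRs $\{m,b\}$ and ratio $1/y$ at CTRs $\{a,m\}$.*

The idea is that the two CTR pairs share the value $m$, at which a ladder can start or end without error. We build a path of signals that leaves $m$, takes each kind of step equally often in both directions, and therefore returns to $m$. No arithmetic relation between $y$ and $z$ is needed.

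**Proof.** Dividing all CTRs and signals by $m$ preserves calibration, so assume $m=1$. For $c>0$ we define two moves, where $\delta_c$ is the unit mass at $c$.

- An *up-move at $c$* gives the signals $(c,cy)$ to the CTRs $(1,a)$. Its *error* is $(1-c)\delta_c+(a-cy)\delta_{cy}$.
- A *down-move at $c$* gives the signals $(c,cz)$ to the CTRs $(1,b)$. Its error is $(1-c)\delta_c+(b-cz)\delta_{cz}$.

A *combination* is a finite collection of moves with nonnegative weights, not all zero. Let $\alpha$ and $\beta$ be the total weights of its up-moves and down-moves. It is *balanced* if its weighted errors sum to zero.

It suffices to find a balanced combination with $2\beta=3\alpha$. Normalize its total weight to one, draw a move according to the weights, and assign the move's two roles to the bidders in uniformly random order. The CTR vector then has law $W(b,1,a)$. Each bidder's calibration error is half the total error, which is zero.

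We construct one balanced combination with $2\beta\le3\alpha$ and one with $2\beta\ge3\alpha$. A suitable mixture of the two gives equality.

**Step 1: A Balanced Combination with $2\beta\le3\alpha$.** If $y=1$, use a single up-move at $(1+a)/2$. Otherwise $y^2<a$ by (2). Let $K\ge2$ be the largest integer with $y^K<a$.

For $0\le k\le K$, define a combination $P_k$ as follows. Start with a down-move at $y^k$ of weight one. If $k\ge1$, cancel its error $(1-y^k)\delta_{y^k}$ with an up-move at $y^{k-1}$ of weight $(y^k-1)/(a-y^k)$. Cancel the resulting negative error at $y^{k-1}$ in the same way, and continue. The process ends with an up-move at $1$, which has no error at the signal $1$. Thus $P_k$ has $\beta=1$ and total error
$$-(zy^k-b)\,\delta_{zy^k}.$$
Since $y^K\ge a/y$, the combination $P_K$ has
$$\alpha\ \ge\ \frac{y^K-1}{a-y^K}\ \ge\ \frac{a/y-1}{a-a/y}\ =\ \frac{1/y-1/a}{1-1/y}\ \ge\ \frac23$$
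by (2). So every multiple of $P_K$ satisfies $2\beta\le3\alpha$.

Now put $c_k=zy^k$. Let $j$ be the largest index in $\{0,\dots,K-1\}$ with $c_j\le1$, which exists because $c_0=z$. For $j<k<K$ we have $1<c_k<a$. Take a ladder of up-moves at $c_j,\dots,c_{K-1}$, with weights
$$p_j=1,\qquad p_k=p_{k-1}\,\frac{a-c_k}{c_k-1}\quad(j<k<K).$$
Its interior errors cancel, leaving
$$(1-c_j)\,\delta_{c_j}+p_{K-1}(a-c_K)\,\delta_{c_K}.$$

Since $b<c_K<a$, a positive multiple of $P_K$ cancels the second term. If $c_j=1$, the first term vanishes. Otherwise $z\le c_j<1$, and we cancel it with $\omega P_j$, where
$$\omega=\frac{1-c_j}{c_j-b}\le\frac{1-z}{z-b}\le\frac32$$
by (2). The ladder together with $\omega P_j$ has $\alpha\ge1$ and $\beta\le3/2$. Hence the whole combination is balanced and satisfies $2\beta\le3\alpha$.

**Step 2: A Balanced Combination with $2\beta\ge3\alpha$.** If $z=1$, use a single down-move at $(1+b)/2$. Otherwise $b<z^2$ by (2). Let $K\ge2$ be the largest integer with $z^K>b$.

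For $0\le k\le K$, define $P'_k$ by starting with an up-move at $z^k$ of weight one. Cancel its error $(1-z^k)\delta_{z^k}$ with successive down-moves at $z^{k-1},\dots,1$. Then $P'_k$ has total error $(a-yz^k)\,\delta_{yz^k}$, and its weights satisfy
$$\alpha=1,\qquad \beta\ge\beta_k:=\frac{1-z^k}{z^k-b}.$$
Since $b\ge z^{K+1}$ and $K\ge2$,
$$\beta_K\ge\frac{1-z^K}{z^K(1-z)}\ge K\ge2,\qquad \beta_{K-1}\ge\frac{1-z^{K-1}}{z^{K-1}(1-z^2)}\ge\frac1{1+z}\ge\frac12.\tag{3}$$
In particular, every multiple of $P'_K$ satisfies $2\beta\ge3\alpha$.

Now put $c_k=yz^k$, and let $j$ be the largest index in $\{0,\dots,K-1\}$ with $c_j\ge1$. For $j<k<K$ we have $b<c_k<1$. Take a ladder of down-moves at $c_j,\dots,c_{K-1}$, with weights
$$p_j=1,\qquad p_k=p_{k-1}\,\frac{c_k-b}{1-c_k}\quad(j<k<K).$$
Its total error is
$$-(c_j-1)\,\delta_{c_j}-p_{K-1}(c_K-b)\,\delta_{c_K}.$$

Since $b<c_K<a$, a positive multiple of $P'_K$ cancels the second term. If $c_j=1$, the first term vanishes, and we set $\omega=0$. Otherwise $1<c_j\le y$, and we cancel it with $\omega P'_j$, where
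$$\omega=\frac{c_j-1}{a-c_j}\le\frac{y-1}{a-y}\le1.$$
The last inequality holds because $a>y^2\ge2y-1$.

The ladder together with $\omega P'_j$ has $\alpha=\omega$. We check that it has $\beta\ge\frac32\omega$.

- If $j=K-1$, then (3) gives $\beta\ge1+\omega/2\ge\frac32\omega$.
- If $j<K-1$, then $z\le c_{j+1}<1$, so $p_{j+1}\ge(z-b)/(1-z)\ge2/3$. Hence $\beta\ge5/3\ge\frac32\omega$.

So the whole combination is balanced and satisfies $2\beta\ge3\alpha$. All signals in both steps lie in $[b,a]$. ∎

### 3.3 Proof of Theorem 3.1

We next decompose the CTR distribution into wedges.

**Lemma 3.6.** *Under either hypothesis on the CTRs in Theorem 3.1, $\lambda$ is a mixture of wedges. If $\lambda$ has finite support, the mixture is finite.*

**Proof.** *Independent CTRs.* After conditioning on the common random variable, assume that the CTRs are i.i.d. with quantile function $G$. Independently give each bidder a *depth* $D_i$, uniform on $(0,1)$, and a *side*, which is low with probability $3/5$ and high otherwise. Set
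$$r_i=G\big(\tfrac35-\tfrac35D_i\big)\ \text{ on the low side},\qquad r_i=G\big(\tfrac35+\tfrac25D_i\big)\ \text{ on the high side}.$$
The argument of $G$ is uniform on $(0,1)$, so $r$ has the correct law.

Let $m$ be the CTR of the bidder with the smaller depth, and let $D$ be the larger depth. Put $b=G(\frac35-\frac35D)$ and $a=G(\frac35+\frac25D)$. Then $b\le m\le a$. Condition on the unordered pair of depths and on the side of the bidder with the smaller depth. Her identity is still uniform, and the other bidder is still low with probability $3/5$. So the conditional law of $r$ is $W(b,m,a)$. If $\lambda$ has finite support, only finitely many triples occur.

*Affiliated CTRs.* Let $\mathcal R$ be the finite set of CTR values, and suppose that $\lambda$ is not in the cone generated by the wedges on $\mathcal R$. By Farkas' lemma there is a symmetric function $V$ on $\mathcal R^2$ with $\mathbb E_\lambda V>0$ and
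$$\tfrac35V(m,b)+\tfrac25V(m,a)\le0\qquad\text{for all } b\le m\le a.\tag{4}$$

Let $w$ maximize $\sum_{m,\rho}w_mw_\rho\lambda(m,\rho)V(m,\rho)$ over probability vectors on $\mathcal R$, and let $S$ be its support. The maximum $\gamma$ is positive, because the uniform vector gives a positive value. The first-order conditions give
$$\sum_\rho w_\rho\lambda(m,\rho)V(m,\rho)=\gamma>0\qquad\text{for every } m\in S.\tag{5}$$
For $m\in S$ we can therefore define a probability distribution $\nu_m(\rho)\propto w_\rho\lambda(m,\rho)$ on $S$.

Fix $m<m'$ in $S$ and a threshold $\theta$. Multiplying the affiliation inequality by $w_\rho w_{\rho'}$ and summing over $\rho\le\theta<\rho'$ gives
$$\nu_m(\le\theta)\,\nu_{m'}(>\theta)\ \ge\ \nu_m(>\theta)\,\nu_{m'}(\le\theta).$$
This is equivalent to $\nu_{m'}(\le\theta)\le\nu_m(\le\theta)$.

Now let $m$ be the smallest element of $S$ with $\nu_m(\le m)\ge3/5$. It exists because the largest element qualifies. If $m=\min S$, then $\nu_m(<m)=0$. Otherwise $m$ has a predecessor $m^-$ in $S$, and
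$$\nu_m(<m)=\nu_m(\le m^-)\le\nu_{m^-}(\le m^-)<\tfrac35.$$
In either case we can split the mass at $m$ and write $\nu_m=\frac35\nu^-+\frac25\nu^+$. Here $\nu^-$ is a distribution on values at most $m$, and $\nu^+$ is a distribution on values at least $m$. Averaging (4) over $b\sim\nu^-$ and $a\sim\nu^+$ gives $\sum_\rho\nu_m(\rho)V(m,\rho)\le0$, which contradicts (5).

So $\lambda$ lies in the cone. Comparing total masses shows that the coefficients sum to one. ∎

**Proof of Theorem 3.1.** Write $\lambda$ as a mixture of wedges by Lemma 3.6. After observing $r$, the seller draws $(b,m,a)$ from its conditional distribution given $r$. She then applies the scheme of Lemma 3.5 with $z=x(b/m)$ and $1/y=x(m/a)$. These ratios are mild by Proposition 3.4, and the signals and weights in the construction are Borel functions of $(b,m,a)$.

The resulting scheme is calibrated conditional on the wedge, and is therefore calibrated. It uses the optimal signal ratio with probability one, so its revenue is $\mathrm{UB}$. ∎

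**Remark 3.7.** For i.i.d. CTRs the scheme is explicit. For affiliated CTRs the decomposition can be found by a linear program with at most $|\mathcal R|^3$ variables. The same proof implements any Borel rule that assigns a mild ratio to each $l$.

### 3.4 The Remaining Piece: Bounding the Optimal Signal Ratio

We write each value as a concave function of an exponential variable. We then prove the required inequalities separately for each value of the sum of the two exponentials.

**Proof of Proposition 3.4.** The function $-\ln(1-F)$ is convex and strictly increasing on the support of $F$. Its inverse $Q:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly increasing, and it maps a standard exponential variable to a draw from $F$. Let $u$ be half the sum of two independent standard exponentials. Then we may write
$$v_1=Q(u+t),\qquad v_2=Q(u-t),$$
where $t$ is uniform on $[-u,u]$ conditional on $u$.

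Fix $u>0$. The function $\xi(t)=Q(u-t)/Q(u+t)$ is continuous and strictly decreasing on $[0,u]$, with $\xi(0)=1$. For $x\in(0,1]$, define
$$\tau(x)=\max\{t\in[0,u]:\xi(t)\ge x\},\qquad I(e)=\int_0^eQ,\qquad I_\pm=I(u\pm\tau(x)).$$
Up to null sets, $v_1>xv_2$ exactly when $t>-\tau$, and $v_1>v_2/x$ exactly when $t>\tau$. Hence the conditional version $A_u$ of $A$ satisfies
$$2u\,A_u(x)=xI_+,\qquad 2u\,A_u(1/x)=I_-/x.\tag{6}$$

**Step 1: Ratios Above One.** This step recovers the upper bound of [CLXZ24], in a conditional form needed below. By concavity, for almost every $e>0$,
$$Q(e)^2\ \ge\ 2\int_0^eQ\,Q'\ \ge\ 2Q'(e)I(e).$$
So $I/Q^2$ is nondecreasing. If $\tau<u$, then $Q(u-\tau)=xQ(u+\tau)$. If $\tau=u$, then $I_-=0$. In both cases,
$$I_-\le x^2I_+.\tag{7}$$
By (6), $A(1/x)\le A(x)$ for $x\le1$. By (1), it follows that $R_l(1/x)\le R_l(x)$. So we may restrict attention to $x\le1$.

**Step 2: Ratios That Are Not Mild.** Let $x_0=\sqrt{2+2l}-1$. We show that the continuous function
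$$\Phi(x)=xI_++\frac lx\,I_-$$
is nondecreasing on $(0,x_0]$. For $x\le\xi(u)$ we have $\Phi(x)=xI(2u)$, which is increasing.

On $(\xi(u),1)$, the function $\tau$ is the inverse of $\xi$. For $0<t<t'\le u$, monotonicity and concavity of $Q$ give
$$\xi(t)-\xi(t')\ \ge\ \frac{Q(u-t)-Q(u-t')}{Q(u+t)}\ \ge\ (t'-t)\,\frac{1-\xi(t)}{2t}.$$
Thus $\tau$ and $\Phi$ are locally Lipschitz on this interval, and almost everywhere
$$0\le-\tau'(x)\le\frac{2\tau}{1-x}.\tag{8}$$
Write $v=Q(u+\tau)$, so that $Q(u-\tau)=xv$. Then almost everywhere
$$\Phi'(x)=I_+-\frac l{x^2}\,I_-+(x-l)\,v\,\tau'(x).\tag{9}$$

Put $l_0=x-(1-x^2)/2$, which may be negative. The condition $x\le x_0$ is equivalent to $l\ge l_0$. The right side of (9) is affine in $l$, so it suffices to show that it is nonnegative at $l=1$ and at $l=l_0$.

At $l=1$, this follows from (7) and $\tau'\le0$. At $l=l_0$, we use $l_0\le x^2$ and (8) to bound it below by
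$$I_+-I_--\frac{1-x^2}{2}\,v\,\frac{2\tau}{1-x}\ =\ \int_{u-\tau}^{u+\tau}Q\ -\ \tau\,(v+xv).$$
This is nonnegative, because the concave function $Q$ lies above its chord.

By (1) and (6), $R_l(x)$ is the expectation of $\Phi(x)/(2u)$ over $u$. So $R_l$ is nondecreasing on $(0,x_0]$. Together with Step 1 and continuity, this shows that its global maximum is attained in $[x_0,1]$. ∎

## 4 Click-Through Auctions in Other Symmetric Environments

A general symmetric CTR distribution need not be a mixture of wedges. Proposition 3.4 still gives a guarantee that holds for all MHR distributions.

**Theorem 4.1.** *Consider two bidders with i.i.d. MHR values and any symmetric CTR distribution. The ladder scheme of [CLXZ24], run with the optimal signal ratio, is calibrated and earns at least $0.9\cdot\mathrm{UB}$.*

**Proof.** Condition on the unordered pair of CTRs, and rescale it to $\{1,l\}$. Let $x=x(l)$. If $x=1$, sending $(1+l)/2$ to both bidders is calibrated and optimal. Otherwise, let $K$ be the largest integer with $x^K\ge l$, and put $d=x^K-l$. By (2), $K\ge2$. Hence
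$$0\le d\le x^2(1-x),\qquad \frac d{1-x^K}\le\frac{x^2}{1+x}<\frac12.\tag{10}$$

We recall the scheme. For $0\le k<K$, it gives the signals $(x^k,x^{k+1})$ to the CTRs $(1,l)$ with weight $p_k$, where
$$p_0=1,\qquad p_k=p_{k-1}\,\frac{x^k-l}{1-x^k}.$$
The only remaining error is $-p_{K-1}d$, at the signal $x^K$. The scheme cancels it by sending $(x^K,x^K)$ with weight
$$\zeta=\frac{p_{K-1}\,d}{1-x^K-d},$$
whose denominator is positive by (10). After normalization, this pair of equal signals has probability at most $\zeta/(\zeta+p_{K-1})=d/(1-x^K)$. All other pairs have the optimal ratio.

Proposition 3.4 with $l=1$ gives $R_l(x)\le R_1(x)\le R_1(1)=2A(1)$. Equal signals therefore earn
$$R_l(1)=(1+l)A(1)\ge\frac{1+l}2\,R_l(x).$$
Since $1-l=1-x^K+d$, the fraction of revenue lost is at most
$$\frac{1-l}2\cdot\frac d{1-x^K}=\frac d2\Big(1+\frac d{1-x^K}\Big)\le\frac12\Big(x^2(1-x)+\frac{x^4(1-x)}{1+x}\Big).$$
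The first term in the last bracket is at most $4/27$. As $1+x\ge2\sqrt x$, the second is at most $\frac12x^{7/2}(1-x)\le\frac19(7/9)^{7/2}<\frac1{20}$. So the loss is below $\frac12(\frac4{27}+\frac1{20})<0.1$. ∎

The following examples show the limits of Theorem 3.1. The proofs are in Appendix A.

**Proposition 4.2.** *We have $\mathrm{OPT}<\mathrm{UB}$ in each of the following environments with i.i.d. values.*

- *(a) Negative correlation. There are two bidders with values uniform on $[0,1]$, and $r$ is equally likely to be $(1,0.6)$ or $(0.6,1)$.*
- *(b) Regular values. There are two bidders with $F(v)=v/(1+v)$, and the CTRs are i.i.d. uniform on $\{1/2,1\}$.*
- *(c) Four bidders. Each value is $3/4$ plus a standard exponential, which is MHR. The CTRs are i.i.d. uniform on $\{1-\epsilon,1\}$, for any sufficiently small $\epsilon>0$.*

## 5 Conclusions and Open Problems

For two bidders with i.i.d. MHR values, calibration costs no revenue when the CTRs are i.i.d., or are symmetric and affiliated with finite support. In these environments a platform can run its most profitable weighting of the bids and still pass each advertiser's calibration check exactly. For other symmetric CTR distributions, the cost is at most ten percent.

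Several questions remain. The first is whether Theorem 3.1 extends to three bidders. The second is whether, for two bidders with i.i.d. CTRs, every rule with ratios in $[l,1]$ can be calibrated; our construction needs mild ratios. Finally, we have not determined the best constant in Theorem 4.1.

## A Missing Proofs in Section 4

In all three parts of Proposition 4.2, $\lambda$ has finite support. Calibrated signals lie between the smallest and largest CTR. Calibration says that $\mathbb E[g(s_i)(r_i-s_i)]=0$ for all continuous $g$, so the calibrated laws of $(r,s)$ form a weakly compact set. Since $R$ is continuous, $\mathrm{OPT}$ is attained. It therefore suffices to show that no calibrated scheme maximizes $R(r,\cdot)$ with probability one.

### A.1 Proof of Proposition 4.2(a)

For $x\le1$ we have $A(x)=x/2-x^2/3$ and $A(1/x)=x/6$. Hence $R_{0.6}$ has the unique maximizer $0.9$.

Suppose that a calibrated scheme always uses this ratio. Let $\mu$ be the law of the signal $c$ of the high-CTR bidder. Both signals lie in $[0.6,1]$, so $\mu$ is supported on $[2/3,1]$. Adding the two bidders' calibration conditions gives, for every Borel set $B$,
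$$\int_{c\in B}(1-c)\,d\mu=\int_{0.9c\in B}(0.9c-0.6)\,d\mu.$$
Taking $B=(0.9^{k+1},0.9^k)$ for $k=0,1,\dots$ shows, by induction, that $\mu$ gives each of these intervals mass zero. So the scheme uses finitely many signals, all of them powers of $0.9$.

The smallest signal used goes only to a bidder with CTR $0.6$, so it must equal $0.6$. This is impossible, because $0.9^5<0.6<0.9^4$. ∎

### A.2 Proof of Proposition 4.2(b)

The virtual value $v-(1-F(v))/f(v)$ is constant, so $F$ is regular. Since $v(1-F(v))=F(v)$, we have $A(x)=\Pr[v_1<xv_2]$. This is strictly increasing in $x$, and $A(1/x)=1-A(x)$. Therefore $R_{1/2}(x)=(1+A(x))/2$ is strictly increasing and has no maximizer. ∎

### A.3 Proof of Proposition 4.2(c)

Suppose that a calibrated scheme maximizes $R(r,\cdot)$ with probability one. Write
$$r_i=1-\epsilon+\epsilon X_i,\qquad s_i=1-\epsilon+\epsilon Y_i.$$
Then $X_i\in\{0,1\}$, $Y_i\in[0,1]$ and $\mathbb E[X_i\mid Y_i]=Y_i$.

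**Step 1: First-Order Conditions.** Let $\psi(v)=vf(v)-(1-F(v))$. A bidder facing the price $p$ pays $p(1-F(p))=\int_p^\infty\psi$ in expectation per unit of CTR. Hence
$$R(r,s)=\sum_i r_i\int_0^\infty\psi(v)\prod_{k\ne i}F(vs_i/s_k)\,dv.$$
The function $F$ is Lipschitz and differentiable except at $3/4$, and $\psi$ decays exponentially. So we may differentiate under the integral. After a change of variables,
$$s_i\frac{\partial R}{\partial s_i}=\sum_{j\ne i}\int_0^\infty\frac t{s_is_j}\Big[r_i\,\psi\big(\tfrac t{s_i}\big)f\big(\tfrac t{s_j}\big)-r_j\,\psi\big(\tfrac t{s_j}\big)f\big(\tfrac t{s_i}\big)\Big]\prod_{k\ne i,j}F\big(\tfrac t{s_k}\big)\,dt.$$

The estimates below are uniform in $X$ and $Y$. The integrand vanishes for $t<\frac34(1-\epsilon)$. On $[\frac34(1-\epsilon),\frac34]$, each of the two factors $F$ is $O(\epsilon)$, so this range contributes $O(\epsilon^3)$. For $v>3/4$ we have $\psi(v)=(v-1)f(v)$. So for $t>3/4$ the bracket equals
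$$f\big(\tfrac t{s_i}\big)f\big(\tfrac t{s_j}\big)\Big(\epsilon\big[(X_i-X_j)(t-1)-(Y_i-Y_j)\,t\big]+O(\epsilon^2t)\Big).$$
Let $Z$ have density proportional to $f^2F^2$. At a maximizer the derivative is zero, so for every $i$,
$$\sum_{j\ne i}\Big[(X_i-X_j)\,\mathbb E[Z^2-Z]-(Y_i-Y_j)\,\mathbb E[Z^2]\Big]=O(\epsilon).\tag{11}$$

Since $f=1-F$ on the support, $Z$ is distributed as the second highest of four values. It is therefore $3/4$ plus a sum of independent exponentials with means $1/2$, $1/3$ and $1/4$. This gives $\mathbb E[Z]=11/6$ and $\mathbb E[Z^2]=545/144$. Put
$$q=1-\frac{\mathbb E[Z]}{\mathbb E[Z^2]}=\frac{281}{545}\approx0.5156.$$
By (11), the numbers $Y_i-qX_i$ agree up to $O(\epsilon)$. Thus, for sufficiently small $\epsilon$, almost surely
$$X_i=1,\ X_j=0\quad\Longrightarrow\quad 0.5<Y_i-Y_j<0.52.\tag{12}$$

**Step 2: A Violated Calibration Test.** Let $g(Y)=1/Y$ for $Y>1/2$, and let $g(Y)=-1/(1-Y)$ otherwise. This function is bounded, so calibration requires
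$$T=\sum_{i=1}^4 g(Y_i)(X_i-Y_i)$$
to have mean zero.

Each summand is at least $-1$. So $T\ge-4$ at the two CTR vectors whose coordinates are all equal.

At each of the other fourteen vectors, (12) forces $Y_i>1/2$ when $X_i=1$, and $Y_j<1/2$ when $X_j=0$. All summands are then nonnegative. Any one such pair $i,j$ contributes
$$\frac1{Y_i}+\frac1{1-Y_j}-2\ \ge\ \frac4{1+Y_i-Y_j}-2\ >\ \frac4{1.52}-2\ >\ 0.6.$$
Hence $16\,\mathbb E[T]\ge14\cdot0.6-8>0$, a contradiction. ∎
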